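# How Long Is a Bandit Mechanism With Private Histories Truthful?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the bandit mechanism of Liu, Cai and Zhang, each of $K$ sellers reports a private history of $n$ trials. The platform merges the reports with its own observations, selects greedily, and pays in the style of a second-price auction. The mechanism was claimed to be truthful for any number of rounds, by an argument that covers two. We ask how many rounds it really lasts, and determine the answer up to absolute constants when there is no random exploration. With two sellers it lasts $\Theta(n^{2/3})$ rounds. With three or more it lasts $\Theta(\min\{n^{2/3},\rho^{-2}\})$ rounds, where $\rho$ is the weight of the second price in the payment. Truthfulness here is exact and ex post: it holds for all histories and all lies of the same length. With the parameters of the original experiments, one fake success already pays in three rounds. Freezing the second price at its initial value restores the horizon $\Theta(n^{2/3})$ for every $K$.

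## Keywords

Multi-armed bandit, Mechanism design, Private history, Greedy algorithm, Ladder epochs

## 1. INTRODUCTION

A new item on a shopping platform has a short life, so the platform would like to use the sales data that its seller has gathered elsewhere. Liu, Cai and Zhang [12] formalized this as the multi-armed bandit with private histories (PH-MAB). Their Theorem 5 states that their multi-round mechanism is truthful when all true and reported histories have the same length. Its proof treats two rounds with exploration rate $\epsilon=0$, and takes this case to be general.

A longer run gives a seller two reasons to lie. She shares in the total reward, so she may want to push the greedy rule toward an arm that it under-explores. She also pays a price set by her best rival, so she may want to keep her rivals from being tested. Since items are short-lived, what matters is when these motives begin to outweigh the cost of a lie.

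### 1.1 Our approach

We write the gain from a lie as an exact sum over *meetings*, at which the lowest posterior mean reached by the seller is near that reached by her rivals. After a meeting, each side makes an excursion above its minimum. Exchanging the two excursions cancels the leading term and leaves three terms: the cost of the lie, and one for each motive. Some meetings favor the liar, and we charge these to others that cost her more.

### 1.2 Our contributions

Let $T$ be the number of rounds, and put $\rho=0$ when $K=2$. We show that truthfulness is governed by
$$\eta=\sqrt T\,\Big(\frac Tn+\rho\Big).$$
There are absolute constants $c,C>0$ such that no lie is profitable if $\eta\le c$ (Theorem 2), while one fake success can be profitable if $\eta\ge C$ and $T\le cn$ (Theorem 3). We also give a repaired payment rule and an explicit counterexample to Theorem 5 of [12].

For $\rho=0$ these results concern the greedy algorithm itself. For order $n^{2/3}$ rounds, no alteration of the outcomes in one arm's warm-start data raises its expected reward, and this exponent is sharp.

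## 2. RELATED WORKS

The closest work is [12]. We know of no analysis of its mechanism's incentives beyond two rounds.

Cavallo, Parkes and Singh [6], Bergemann and Välimäki [4], and Athey and Segal [1] obtain truthful dynamic mechanisms by running a Bayes-optimal policy. Nisan and Ronen [13] show that such welfare-based payments generally lose truthfulness when the algorithm is suboptimal. Greedy can be suboptimal here within four rounds, however large $n$ is (Section 5), so our positive result does not follow from that theory. Other bandit mechanisms elicit values per click [2], or make reports of contexts approximately truthful [11].

Myopic play is optimal for some priors with two types of arms [7, 3]. Berry [5] studied the preference for the less explored arm under independent Bernoulli priors. Zhou, Li and Wang [15] bound the regret of greedy with common pseudo-observations. Our question needs the exact sign of a small difference of rewards, which regret bounds do not give.

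We borrow three classical ideas: describing index policies by running minima [14], cutting a random walk at its minimum [8], and swapping the tails of crossing paths [10].

## 3. MODEL

### 3.1 Setting of multi-armed bandit

There are $K\ge2$ Bernoulli arms with independent uniform priors on their success rates. An arm has *size* $m=2+\#\text{pulls}$ and posterior *mean* $a/m$, where $a=1+\#\text{successes}$. Its posterior is $\mathrm{Beta}(a,m-a)$, and its mean is a martingale in its own pulls. We regard each arm's reward sequence as drawn in advance.

### 3.2 PH-MAB model

Each seller privately sees $n$ pulls of her arm and reports a history of length $n$. A lie is described by the integer $j\ne0$ that she adds to her number of successes. Fix $\lambda_2,\lambda_3\ge0$ with $\lambda_1=\lambda_2+\lambda_3>0$.

MECHANISM A (Mechanism 3 of [12] with $\epsilon=0$). *In each round, compute all means from the reports and the pulls made since. Pull the arm of largest mean, breaking ties by a fixed priority order. Let $Z$ be the largest mean among a seller's rivals. She receives $\lambda_1\cdot\text{reward}-\lambda_2Z$ if her arm is pulled, and $\lambda_3Z$ otherwise.*

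DEFINITION 1. *A mechanism is truthful at horizon $T$ if, for every profile of histories, no seller can raise her expected total payment by lying while the others tell the truth. The expectation is conditional on all the histories.*

This is the usual ex post notion. The definition in [12] allows arbitrary rival reports and conditions only on the seller's own history. Her payoff depends on her rivals' true rates, so she needs a belief about them, and we let her believe their reports. The counterexample in Section 5 holds under both readings.

DEFINITION 2. *The truthful horizon $T^*$ is the largest $T$ such that the mechanism is truthful at every horizon $1,\dots,T$.*

Put $\rho=\lambda_2/\lambda_1$ if $K\ge3$, and $\rho=0$ if $K=2$. Put $\kappa=T/n$. The symbols $O(\cdot),\lesssim,\gtrsim,\asymp$ hide absolute constants. In Section 4 we normalize $\lambda_1=1$.

## 4. OUR RESULT

### 4.1 Intuitions and characterizations

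A fake success produces about $\sqrt T$ meetings, each costing the liar about $1/n$. At a meeting she may gain $\kappa\sqrt T/n$ because her arm is the less explored one, and $\rho\sqrt T/n$ because her rivals go untested. The ratio of gain to cost is $\eta$. We first make this accounting exact.

Fix a seller, and let $X_i$ be her true mean after $i$ pulls. Run greedy on her rivals alone, and let $Z_u$ be their largest mean after $u$ pulls. Neither process depends on her report.

Time $u=0$ is an *epoch*. At an epoch, let the leading rival have mean $y$ and size $m'$, and put $q=1-y$. This rival is pulled until its mean $X'$ falls below $y$, say after $\tau$ pulls. That time is the next epoch. Let $y''\le y$ be the largest mean of the other rivals, with $y''=0$ if $K=2$.

Relative to $y$, an arm has *offset* $a-ym$. The seller's offset after $i$ pulls is $Y_i=(n+2+i)(X_i-y)$. It moves by $+q$ on a success and by $-y$ on a failure. A *record* is time $0$ or a time at which $Y$ reaches a strict new minimum.

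Let $I_j$ be the half-open interval with endpoints $0$ and $-j$. It contains its lower endpoint exactly when the seller has priority over the leading rival.

DEFINITION 3. *A meeting is an epoch $u$ together with a record $v$ such that $M:=Y_v\in I_j$ and $r:=T-1-u-v\ge0$.*

A block of $t$ pulls with $S$ successes has *height* $H=S-yt$. It *survives* if all its prefixes have nonnegative height. At a meeting the seller's arm has size $m=n+2+v$. For its next $t$ pulls put
$$g(t)=P(\text{survive}),\qquad h(t)=E[H;\text{survive}].$$
Define $g',h'$ likewise for the leading rival, and set
$$\Psi=\sum_{i+t=r}\left[\frac{(Mg(i)+h(i))\,g'(t)}{m+i}-\frac{g(i)h'(t)}{m'+t}\right],\tag{1}$$
$$\Pi=\sum_{i+t=r}g(i)\,E[(y''-X'_\tau)^+;\tau\le t].\tag{2}$$

THEOREM 1. *If $U_j$ is the seller's utility from the lie $j$, then*
$$U_j-U_0=\operatorname{sgn}(j)\,E\sum_{\text{meetings}}(\Psi+\rho\Pi).$$

PROOF. Let $\chi_{i,u}$ indicate that the seller gets at least $i+1$ of the first $i+u+1$ pulls. Order arms by their keys (reported mean, priority). The mechanism merges the seller's sequence of keys with the rivals' sequence, always advancing the one whose current key is larger.

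Compare her least key in positions $0,\dots,i$ with their least key in positions $0,\dots,u$. The side with the smaller one cannot pass it until the other side has left its range. The rivals' least key is the key at their last epoch up to $u$. So $\chi_{i,u}=1$ exactly when $\min_{i'\le i}Y_{i'}+j>0$ relative to that epoch, with equality allowed if she has priority. Thus the lie changes $\chi_{i,u}$ by $\operatorname{sgn}(j)$ when this minimum lies in $I_j$, and otherwise leaves it unchanged.

Her expected payment in a round is that round's expected reward minus $\lambda_2Z$. The indicator $\chi_{i,u}$ depends only on her first $i$ rewards and the rivals' first $u$. Summing the rewards and telescoping $Z$ gives, up to a term independent of $j$,
$$U_j=\sum_{i+u=T-1}E[(X_i-Z_u)\chi_{i,u}]+\lambda_2\sum_{i+u\le T-2}E[(Z_{u+1}-Z_u)\chi_{i,u}].$$
Split each term of $U_j-U_0$ according to the last epoch and the last record. The blocks that follow them must survive, and they are conditionally independent. The first sum then gives (1).

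Until the next epoch, inclusive, we have $Z=X'+(y''-X')^+$. Here $X'$ is a martingale, and the second term vanishes before $\tau$. So the second sum gives (2). For $K=2$ we have $\Pi=0$. □

Put $\varphi(t)=y\min(1,qt)$. Optional stopping, together with $y-X'_\tau\le y/n$ and $P(\tau\le t)\le qt$, gives
$$0\le E[(y''-X'_\tau)^+;\tau\le t]\le E[y-X'_\tau;\tau\le t]=\frac{h'(t)}{m'+t}\le\frac{\varphi(t)}n.\tag{3}$$

### 4.2 The value of a single meeting

From now on $\kappa$ is below a small absolute constant. Actual sizes then lie in $[n,2n]$, so $y,q\ge1/(2n)$. In this subsection we also assume $y\ge1/(4T)$. Put
$$\sigma^2=yq,\qquad s=\min(\sigma^2T,\sigma\sqrt T).$$
Then $\kappa/4\le s\le\sqrt T$. If $y\le1/2$, then $\sigma^2T\ge1/8$.

For real $m\ge n$ and $M$ with $a=ym+M>0$ and $b=qm-M>0$, let $P_{M,m}$ be the law of the pulls under $\mathrm{Beta}(a,b)$. Its limit $P_\infty$ as $m\to\infty$ is i.i.d. Bernoulli$(y)$. All blocks have length at most $T$.

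LEMMA 1. *There is an absolute $C_1\ge2$ such that, for $M\le\sigma\sqrt n$,*
$$E[H\mid\text{survive}]\le C_1s,\qquad E[H^2\mid\text{survive}]\lesssim s^2,\qquad E[H^3;\text{survive}]\lesssim s^2E[H;\text{survive}].$$

PROOF. If $y>1/2$ and $\sigma^2T\le1$, then $H\le qT\le2s$ and we are done. Otherwise $s\asymp\sigma\sqrt T\gtrsim1$, and $\sigma^2n\ge1/(8\kappa)$ is large.

Each claim bounds a ratio that increases with the law of $H$ in the likelihood-ratio order. Raising $M$ raises that law, so we may take $M=\sigma\sqrt n$.

For an integer $0<z\le\sigma\sqrt n$, consider a second walk with law $P_{M+z,m}$, started at height $z$ and conditioned to stay nonnegative. A path of either walk ending at height $H$ has weight proportional to $\Gamma(a+yt+H)\Gamma(b+qt-H)$. Let $c_0(H)$ and $c_z(H)$ count the nonnegative paths. For $H<H'$, a path from $0$ to $H'$ meets any path from $z$ to $H$. Swapping their tails gives
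$$c_0(H')c_z(H)\le c_0(H)c_z(H').$$
So the second walk dominates the first in the likelihood-ratio order.

Under $P_{M+z,m}$ the success rate $\theta$ satisfies $E(\theta-y)^4\lesssim\sigma^4/n^2$. Doob's inequality given $\theta$ then yields $E\max_{t\le T}|S_t-yt|^4\lesssim s^4$, uniformly in $z$. Take $z=\lceil Cs\rceil$ with $C$ large, which is allowed since $\kappa$ is small. Before conditioning, the second walk then stays in $[z/2,3z/2]$ with probability at least $1/2$. The three bounds follow for it, and hence for the first walk. □

LEMMA 2. *Let $L=8C_1$ and $|M|\le Ls$. Let $f(M,m)$ be $g(t)$, or $h(t)$ with $t\ge1$, or the probability of a fixed block with $|H|\le s$. Then*
$$s\,|\partial_M\log f|+m\,|\partial_m\log f|\lesssim T/m.$$
*In particular, $f$ is within a factor $1+O(\kappa)$ of its value under $P_\infty$.*

PROOF. A block with $S$ successes and $F=t-S$ failures has probability
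$$P=\frac{\prod_{i<S}(a+i)\prod_{i<F}(b+i)}{\prod_{i<t}(m+i)}.$$
Since $Ls\le\sigma^2n/2$, we have $a\ge ym/2$ and $b\ge qm/2$. So the initial and final means $x_0=y+M/m$ and $x_1=y+(M+H)/(m+t)$ lie in $[y/4,1-q/4]$. Using $\sum_{i<S}(a+i)^{-1}=\log(1+S/a)+O(S/a^2)$, we get
$$\partial_M\log P=\operatorname{logit}x_1-\operatorname{logit}x_0+O(S/a^2+F/b^2),$$
$$\partial_m\log P=\mathrm{kl}(y,x_0)-\mathrm{kl}(y,x_1)+O(yS/a^2+qF/b^2+t/m^2).$$
The Bernoulli divergence satisfies $\mathrm{kl}(y,x)\le(x-y)^2/(x(1-x))$. Also $S\le yT+|H|$, $F\le qT+|H|$, $\max(s,s^2)\le\sigma^2T$ and $T/m\le4s$. Hence
$$s\,|\partial_M\log P|+m\,|\partial_m\log P|\lesssim(1+H^2/s^2)\,T/m.$$
This covers a fixed block. For $g$ and $h$, average over surviving blocks with weights $P$ and $HP$, and apply Lemma 1. For the last claim, integrate first to $M=0$ and then to $m=\infty$. □

Write $\bar g,\bar h$ for the values under $P_\infty$, and define
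$$w(r)=\sum_{i+t=r}\bar g(i)\bar g(t),\qquad \bar e(r)=\sum_{i+t=r}\bar h(i)\bar g(t),\qquad e(r)=\varphi(r)\sum_{t<r}\bar g(t).$$
Both factors of $e$ are nondecreasing, concave and zero at $0$. So $e$ is nondecreasing, and $e(r')\ge e(r)/9$ when $r'\ge r/3$.

LEMMA 3 (Exchange of excursions). *At a meeting with $|M|\le Ls$,*
$$n\Psi=(1+O(\kappa))\,M\,w(r)+(1+O(\kappa))\,\frac{m'-m}{n}\,\bar e(r),\qquad n\Pi\lesssim e(r).$$

PROOF. Exchange $i$ and $t$ in the last term of (1):
$$\Psi=M\sum_{i+t=r}\frac{g(i)g'(t)}{m+i}+\sum_{i+t=r}\left[\frac{h(i)g'(t)}{m+i}-\frac{h'(i)g(t)}{m'+i}\right].$$
By Lemma 2 the first sum is $(1+O(\kappa))w(r)/n$. The bracket vanishes for $i=0$. For $i\ge1$, integrate Lemma 2 from $(M,m)$ to $(0,m')$. The logarithm of the ratio of the two terms in the bracket is
$$(1+O(\kappa))\frac{m'-m}{n}+O\Big(\frac{\kappa|M|}{s}\Big),$$
which is $O(\kappa)$. The bracket therefore equals this quantity times $(1+O(\kappa))\bar h(i)\bar g(t)/n$. Since $\bar h\le C_1s\bar g$, the part involving $M$ sums to $O(\kappa|M|w(r)/n)$. The bound on $\Pi$ follows from (3) and Lemma 2. □

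LEMMA 4. *The following hold under $P_\infty$.*

1. *$\bar h\asymp\varphi$, and $\bar e(r)\le e(r)\lesssim\min(s,qr)\,w(r)$.*
2. *If $y>1/2$ and $\lfloor r/2\rfloor\le r'\le r$, then $\min(1,qr)\,w(r')\gtrsim e(r)/\sqrt T$.*
3. *If $x\ge0$ and $\sigma^2t\ge1/16$, the height stays at least $-x$ for $t$ pulls with probability $O((x+y)/(\sigma\sqrt t))$.*

PROOF. (1) By optional stopping, $\bar h(t)$ is the expected undershoot below zero by time $t$. So it is nondecreasing and at most $\varphi(t)$, which gives $\bar e\le e$. With $t_0=\min(t,\lfloor1/q\rfloor)$, the block of $t_0$ successes gives $\bar h(t)\ge qt_0y^{t_0}\gtrsim\varphi(t)$. Finally, $w(r)\ge\bar g(r)\sum_{t<r}\bar g(t)$ and $\bar h(r)\le\min(C_1s,qr)\bar g(r)$.

(2) If $qr\ge1$, then $r'\ge r/3$ and part 1 applies. If $qr<1$, then $\bar g(t)\ge y^t\ge1/4$ for $t\le r$. Hence $w(r')\gtrsim r$, while $e(r)\le qr^2$.

(3) Call the event $\mathcal E$. Optional stopping gives $E[x+H;\mathcal E]\le x+y$. By Harris's inequality [9], increasing functions of independent bits are nonnegatively correlated, so the left side is at least $P(\mathcal E)EH^+$. Since $EH=0$, $EH^2=\sigma^2t$ and $EH^4\lesssim\sigma^4t^2$, we have $EH^+\gtrsim\sigma\sqrt t$. □

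### 4.3 Truthfulness for short horizons

THEOREM 2. *There is an absolute $c>0$ such that, for every $K$ and $n$, Mechanism A is truthful at horizon $T$ whenever $\eta=\sqrt T(\kappa+\rho)\le c$.*

PROOF. Note that $\kappa,\rho\le\eta$. Define the *loss* at a meeting as $-\operatorname{sgn}(j)\,n(\Psi+\rho\Pi)$. Condition on the rivals' history up to an epoch $u$, and put $R=T-1-u$. By Theorem 1 it suffices to show that the meetings of this epoch have nonnegative expected total loss. Until Case 4, assume $y\ge1/(4T)$.

**Reduction.** Put $\beta=\kappa+\rho$ if $j>0$, and $\beta=(m-m')^+/n\le\kappa$ if $j<0$. If $|M|\le Ls$, Lemma 3 bounds the loss below by $|M|w(r)/2-C\beta e(r)$. This is nonnegative when $|M|>1$, by Lemma 4(1).

If $|M|>Ls$, then (1), (3) and Lemma 1 bound the loss below by
$$\Big(\frac{|M|}2-\frac{3C_1s}2\Big)\sum_{i+t=r}g(i)g'(t)\ \ge\ \frac{|M|}4\sum_{i+t=r}g(i)g'(t).$$
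For $M>0$ this uses Lemma 1 only for the rival. If also $|M|\le1$, then $s<1/16$, which forces $y>1/2$ and $qT<1/8$. Then $g,g'\ge3/4$, and the last sum is at least $w(r)/2$.

We may therefore discard the meetings with $|M|>1$. The others have
$$\text{loss}\ge G/8-C\beta e(r),\qquad\text{where }G=|M|\,w(r).$$
Call such a meeting *bad* if $C\beta e(r)>G/16$. By Lemma 4(1), a bad meeting has
$$r\ge1,\qquad |M|\lesssim\beta\min(s,qr)\le\eta\min(1,qr).\tag{4}$$
Put $\mathcal G=E\sum G$ and $\mathcal B=E\sum_{\text{bad}}\beta e(r)$. The expected total loss is at least $\mathcal G/16-C\mathcal B$. So it suffices to prove $\mathcal B\lesssim\sqrt\eta\,\mathcal G$.

**Three facts about runs.** Put $\ell_0=\lceil1/(4\min(y,q))\rceil$, so that $\ell_0\min(y,q)\in[1/4,1/2]$. Suppose the seller's offset is in $[-2,2]$, so her mean is within $2/n$ of $y$. Let $1\le\ell\le\min(T,\ell_0)$.

- (a) If $y\le1/2$, her next $\ell$ pulls all fail with probability at least $1/3$, by a union bound.
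- (b) If $y>1/2$, her first failure comes at pull $\ell$ with probability $\asymp q$. Indeed, the first $\ell-1$ pulls succeed with probability at least $1/2$, and the positive integer $m-a$ is within $2$ of $qm\ge1/2$. This run changes her offset by $\ell q-1\le-1/2$.
- (c) From a record with offset in $[-1,1]$, the expected number of records within depth $z\le1/4$ of it, during $T$ pulls, is $O(1+z/y)$. For $y\le1/2$, each record is followed at once by a drop of $y$ with probability at least $1/3$. For $y>1/2$, by (b), each is the last such record with probability $\gtrsim1$.

Write $\ell_1(r)=\min(\lceil r/2\rceil,\ell_0)$.

**Case 1: $j>0$.** Here $I_j\supset(-1,0)$. Condition on the history up to the first bad meeting, with parameters $M,r$. By (4) and (c), the conditional contribution to $\mathcal B$ is
$$\lesssim(\kappa+\rho)\min(r,1/y)\,e(r).$$

Suppose $y\le1/2$. By (a), with probability at least $1/3$ the next $\min(r,\ell_0)$ pulls fail. The $\ell$-th failure gives a meeting with offset in $(-1,-\ell y]$.

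- If $r\le\ell_0$, the last of these has $G\ge ry$, because $w(0)=1$. Meanwhile $e(r)\le y(1+ry)\le2y$.
- If $r>\ell_0$, the first $\lceil\ell_0/2\rceil$ have remaining time at least $r/2$. By Lemma 4(1), their total $G$ is $\gtrsim\ell_0^2y\,e(r)/\sqrt T\gtrsim e(r)/(y\sqrt T)$.

Suppose $y>1/2$. By (b), with probability $\asymp\min(1,qr)$ the first failure comes at a pull $\ell\in[\ell_1(r)/2,\ell_1(r)]$. By (4), $|M|<\ell q$, so the new offset $M+\ell q-1$ lies in $(-1,-1/2]$. This is a meeting, and by Lemma 4(2) its expected contribution to $\mathcal G$ is $\gtrsim e(r)/\sqrt T$.

In every subcase, $\mathcal B\lesssim\eta\,\mathcal G$.

For $j<0$ we have $I_j\supset(0,1)$. Put $\zeta=\kappa s/\sqrt\eta$, so that $\zeta\le\min(s,\sqrt\eta)$. A bad meeting has $m>m'$ and, by (4), $0\le M<\zeta/2$.

**Case 2: $j<0$ and $Y_0\ge\zeta$.** Call the first record below $\zeta/2$ the *entry*. Only entries with nonnegative offset and remaining time $r\ge1$ matter. By (c), such an entry contributes $\lesssim\kappa(1+\zeta/y)e(r)$ to $\mathcal B$.

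Every earlier record with offset in $[\zeta/2,1)$ is a meeting with $G\gtrsim\zeta e(r)/s=\kappa e(r)/\sqrt\eta$. If $y\le1/2$, there are at least $\max(1,\zeta/(2y))$ of them, since consecutive records differ by at most $y$. This suffices. If $y>1/2$, one of them suffices.

There remain the entries with $y>1/2$ whose earlier records are all at least $1$. Such an entry consists of a history $\omega$ ending at an offset $Y\in[1,1+\zeta)$, followed by a failure. Its probability is $\asymp qP(\omega)$.

Extend $\omega$ instead by $\ell_1(r)-1$ successes and then a failure. By (b) this also has probability $\asymp qP(\omega)$. It ends at a meeting with offset in $[\ell_1(r)q,1)$ and remaining time $r+1-\ell_1(r)$. By Lemma 4(2), that meeting has $G\gtrsim e(r)/\sqrt T$. The map $r\mapsto r-\ell_1(r)$ is at most two-to-one, so each extended history is used at most twice. These entries therefore contribute $\lesssim\kappa\sqrt T\,\mathcal G\le\eta\,\mathcal G$.

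**Case 3: $j<0$ and $Y_0<\zeta$.** Assume that a bad meeting is possible. It has $v\ge1$, so $Y_0>0$. Time $0$ is then a meeting, and
$$\mathcal G\ge Y_0w(R)\gtrsim Y_0e(R)/s.\tag{5}$$

Let the leading rival have been pulled $N$ times, and let $D$ be its current parameter $a$ minus the seller's initial one. Then $yN-D=Y_0\in(0,1)$, so $N\ge1$ and $D\ge0$.

A bad meeting after $v$ pulls with $S$ successes has $v>N$ and $0<yv-S\le Y_0$. Hence $S/v>D/N$. So $(0,0)$, $(N,D)$ and $(v,S)$ are non-collinear lattice points of the parallelogram
$$\{(v,S):0\le v\le T,\ 0\le yv-S\le Y_0\}.$$
Its area $Y_0T$ is thus at least $1/2$. By Pick's theorem it contains at most $2Y_0T+2\le6Y_0T$ lattice points.

At a bad point we have $1\le S<v$, which gives $yv>1$, $qv\ge1/2$ and $\sigma^2v\ge1/4$. By Lemma 2 we may estimate the probability of a record there under $P_\infty$. The first half of the block must stay at least $-Y_0$, the second half must have a prescribed sum, and the last pull must fail. Use Lemma 4(3) and the standard bound $O(1/(\sigma\sqrt t))$ on a binomial point probability. The probability is
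$$\lesssim\frac{Y_0+y}{\sigma\sqrt v}\cdot\frac1{\sigma\sqrt v}\cdot q=\frac{1+Y_0/y}{v},$$
a bound that is trivial for $v=2$. Since $\beta\le v/n$, (5) gives
$$\mathcal B\lesssim\kappa Y_0(1+\zeta/y)e(R)\lesssim\kappa s(1+\zeta/y)\,\mathcal G.$$
Finally, $\kappa s\le\eta$ and $\kappa s\zeta/y\le\kappa^2T/\sqrt\eta\le\eta^{3/2}$.

**Case 4: $y<1/(4T)$.** Now a nonempty block survives exactly when its first pull succeeds. Let $(a,m)$ and $(a',m')$ be the two states at a meeting. Put $x=a/m$, $x_+=(a+1)/(m+1)$ and $y_+=(a'+1)/(m'+1)\le2y$. Then $\Psi=x-y$ for $r=0$. For $r\ge1$, in terms of the two success rates,
$$\Psi=E[(\theta-\theta')(\theta+\theta'+(r-1)\theta\theta')]=xx_+-yy_++(r-1)xy(x_+-y_+).$$
Moreover,
$$M=(a-a')-y(m-m'),\qquad (m+1)(x_+-y_+)=(a-a')-y_+(m-m').$$
The last terms are at most $1/4$ and $1/2$ in absolute value. So $x_+-y_+$, and hence $\Psi$, has the sign of $M$. This settles $j<0$.

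For $j>0$, (3) gives $n\Pi\le2y$, and $\Pi=0$ if $r=0$. If $a<a'$ and $r\ge1$, then $-n\Psi\ge ny(y_+-x_+)\ge y/4$, so the loss is nonnegative.

Condition on the first meeting with $a=a'$ and $r\ge1$. From then on, the negative losses total at most $2\rho yr$ in absolute value. With probability at least $3/4$ the next $r$ pulls fail. They end at a meeting with no remaining time and offset in $[-1/2,-ry]$, whose loss is at least $ry/2$. Since $\rho$ is small, the expected total is nonnegative. □

### 4.4 Profitable lies for longer horizons

THEOREM 3. *There are absolute $c,C>0$ such that, if $T\le cn$ and $\eta\ge C$, there is a profile at which a seller strictly gains by reporting one extra success.*

PROOF. The hypotheses make $T$ large and $\kappa$ small. Give the seller $\lfloor n/2\rfloor$ successes. One or two *active* rivals will have $n/2+O(\sqrt T)$ successes. The rest have none and are never pulled. The means of the seller and the active rivals stay in $[0.49,0.51]$, and a failure lowers a mean by an amount in $[0.45/n,0.55/n]$.

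By Lemmas 1 and 4, $T^{-1/2}\lesssim\bar g(t)\lesssim(t+1)^{-1/2}$, and $\bar h(t)\asymp1$ for $t\ge1$. Hence $w(r)\lesssim1$ and $\bar e(r)\lesssim\sqrt T$, with $\bar e(r)\asymp\sqrt T$ for $r\ge T/20$. For $j=1$, Lemma 3 gives absolute constants $c',C'>0$ with
$$n\Psi\ge-C'+\kappa\sqrt T\,\big(c'\,\mathbf 1\{m'-m\ge T/20,\ r\ge T/20\}-C'\,\mathbf 1\{m'<m\}\big).\tag{6}$$

Each epoch has $O(1)$ meetings in expectation, since each record is followed by a failure with probability at least $0.49$. With the same probability, the pull after an epoch lowers the leading rival's running minimum by at least $0.45/n$. By Doob's inequality, each rival's minimum falls by $O(\sqrt T/n)$ in expectation. So from any state there are $O(\sqrt T)$ further epochs and meetings in expectation.

As $T\to\infty$ and $\kappa\to0$, the process $2n(X_{\lfloor tT\rfloor}-X_0)/\sqrt T$ converges to standard Brownian motion, by the martingale functional central limit theorem. The same holds for each active rival. In particular, the event $\mathcal F$ that $X$ falls below $X_0-2\sqrt T/n$ within $T/10$ pulls has probability $\gtrsim1$.

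Call an epoch *useful* if $u\le4T/5$ and $X_0-(\sqrt T+1)/n\le y<X_0$. The event $\mathcal F$ is independent of the rivals. On it, every useful epoch has a meeting with $v\le T/10$ and $r\ge T/20$, because $Y$ crosses $I_1$ in steps shorter than $1$.

**Case 1: $\kappa\sqrt T\ge C_2$**, for a constant $C_2$ chosen below. Use one active rival, with $\lceil A\sqrt T\rceil$ more successes than the seller. Then $m'-m=u-v$.

Let $p_1$ be the probability that the rival's mean falls to $X_0+1/n$ within $T/2$ pulls. A meeting with $m'<m$ has $u<T/2$ and $Y_0\ge-1$, so it requires this event. The expected number of such meetings is $O(p_1\sqrt T)$.

Let $p_2$ be the probability that the rival's mean stays above $X_0$ for $T/2$ pulls, but falls below $X_0-\sqrt T/n$ within $4T/5$ pulls. On this event there are $\gtrsim\sqrt T$ useful epochs with $u\ge T/2$.

Since $\Pi\ge0$, Theorem 1 and (6) give
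$$n(U_1-U_0)\ge-O(\sqrt T)+\kappa T(c''p_2-C''p_1),$$
with $c'',C''>0$ independent of $A$. Let $\bar\Phi$ be the standard normal tail. By the reflection principle,
$$p_1\to2\bar\Phi(\sqrt8A),\qquad\liminf p_2\ge2\bar\Phi(\sqrt5(A+1))-2\bar\Phi(\sqrt8A).$$
Fix $A$ so large that $c''p_2-C''p_1$ is eventually bounded away from zero. The gain is then positive when $C_2$ is large enough.

**Case 2: $\kappa\sqrt T<C_2$.** Then $\rho\sqrt T$ is large, so $K\ge3$. Use two active rivals with $\lfloor n/2\rfloor$ successes each. By (6), the terms $n\Psi$ total at least $-O(\sqrt T)$ in expectation.

Call an epoch *close* if $y-y''\le1/(3n)$. At a close epoch, an immediate failure takes the leader at least $0.1/n$ below $y''$. So by (2), its meetings with $r\ge T/20$ have $n\Pi\gtrsim\sum_{i<r}\bar g(i)\gtrsim\sqrt T$.

By induction, $y-y''\le0.55/n$ at every epoch. Hence, if an epoch is not close, an immediate failure produces one that is.

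With probability $\gtrsim1$, each active rival's mean falls below $X_0-\sqrt T/n$ within $T/4$ of its own pulls. Then $Z$ passes that level within $T/2$ pulls, through $\gtrsim\sqrt T$ epochs with $y\in[X_0-\sqrt T/n,X_0)$. So the expected number of such epochs is $\gtrsim\sqrt T$. Each is close, or is followed at once by a close useful epoch with conditional probability at least $0.49$. Therefore
$$n(U_1-U_0)\ge c'''\rho T-O(\sqrt T)>0.\qquad\square$$

COROLLARY 1. *For all sufficiently large $n$, uniformly in $K$ and the payment weights, Mechanism A has*
$$T^*\asymp\min\{n^{2/3},\rho^{-2}\}.$$

PROOF. At $T=1$ every meeting has $\Psi=M/m$ and $\Pi=0$, so $T^*\ge1$. Theorem 2 now gives the lower bound. For the upper bound, apply Theorem 3 at a large constant multiple of the minimum, which is at most $cn$ for large $n$. □

### 4.5 A repaired multi-round mechanism

The term $\Pi$ arises because testing the rivals raises the price. We can remove it by freezing the price.

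MECHANISM B. *Select arms as in Mechanism A. Let $Z_0$ be the largest initial reported mean among a seller's rivals. She receives $\lambda_1\cdot\text{reward}-\lambda_2Z_0$ if her arm is pulled, and $\lambda_1Z-\lambda_2Z_0$ otherwise.*

COROLLARY 2. *Under truthful reports, Mechanism B gives every seller nonnegative expected utility. For large $n$ and every $K$, its truthful horizon is $\Theta(n^{2/3})$.*

PROOF. The utility is $\lambda_1$ times the expected total reward, minus $\lambda_2TZ_0$. The largest mean is a submartingale, so each round's expected reward is at least $Z_0$. This gives the first claim. The subtracted term does not depend on the seller's report, so Theorems 1–3 apply with $\rho=0$. □

## 5. EXAMPLES

**A lie in three rounds.** Take $K=T=3$ and any even $n\ge2$. Give every seller $n/2$ successes, and break ties in the order $1,2,3$. A first pull moves a mean by $d=1/(2(n+3))$. We count seller 3's expected payment in Mechanism A above the baseline of $\lambda_3/2$ per round.

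If she is truthful, arm 1 goes first. After a success it stays for both remaining rounds. After a failure arm 2 is tried, and she is selected only if it also fails. If she reports one extra success, she is selected in all three rounds, except in the third after two failures.

| Report | Round 1 | Round 2 | Round 3 |
|---|---|---|---|
| Truth | $0$ | $\lambda_3d/2$ | $(3\lambda_3+\lambda_2)d/4$ |
| One extra success | $0$ | $0$ | $\lambda_1d/2$ |

Her gain is
$$\frac{\lambda_2-3\lambda_3}{8(n+3)}.$$
This is positive for the values $\lambda_2=0.008$ and $\lambda_3=0.002$ used in [12]. Utilities are polynomials in the exploration rate, so the violation persists for small $\epsilon>0$.

If she ignores the rivals' reports and regards their rates as uniform, only the chance of two successes on arm 1 changes, to $1/3$. Her gain then exceeds $d(3\lambda_2-11\lambda_3)/12$, which is still positive.

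**Greedy is not optimal in the truthful range.** Take two such sellers and $T=4$. After a success and a failure on arm 1, the means tie and greedy keeps arm 1. Pulling an arm of size $m$ now yields $1+1/(4(m+1))$ over the last two rounds, so arm 2 is strictly better. By Theorem 2, for large $n$ no lie can exploit this error.

## 6. FUTURE WORK

Our general theorems concern $\epsilon=0$. Random exploration interrupts the excursions in Theorem 1, and we have not determined the truthful horizon for fixed $\epsilon>0$. Theorem 3 suffices to determine the order of $T^*$, but it does not cover individual horizons above $cn$. The leading constant in $n^{2/3}$, and the equilibrium reports beyond $T^*$, are also open.
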